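\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Xb}{\hat{X}_{\mathrm{b}}}
\newcommand{\avg}[1]{\langle #1\rangle}

\begin{document}

\title{A Short Proof of a Corrected Code Equivalence\\ between Secure Network and Index Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ong, Kliewer, Vellambi, and Yeoh related secure network coding to secure index coding by translating codes in both directions. The difficult translation turns an index code with decoding errors into a network code, for uniformly distributed messages. We analyse it with one pointwise comparison of measures, one use of Gibbs' inequality, and one average. Two bounds in their arXiv paper turn out to be false as stated, and we give counterexamples. At zero error, the leakage bound must be multiplied by the number of eavesdroppers. At positive error, the stated bounds hold after either adding one bit to the leakage or increasing the error parameter by at most a factor of two. We prove these corrected bounds, and we prove the other parts of the equivalence unchanged.
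\end{abstract}

\section{Introduction}

Network coding~\cite{acly} concerns communication over a graph of noiseless links. Index coding~\cite{bbjk} concerns a single broadcast to receivers that hold side information. An instance of either problem can be mapped to an instance of the other so that codes translate back and forth. El Rouayheb, Sprintson, and Georghiades~\cite{esg} showed this for linear codes, and Effros, El Rouayheb, and Langberg~\cite{eel} for general codes.

Ong et al.\ added eavesdroppers and random keys to these mappings, first for zero error and zero leakage~\cite{ovky}, and then for arbitrary error and leakage~\cite{okvy}. Most of the work in~\cite{okvy} goes into Part~2b of its Theorem~2, which starts from an index code that sometimes fails. The proof there conditions on successful decoding, compares two pairs of entropies by expanding them over message realisations, and bounds the distribution of the broadcast in three ways. This paper gives a proof that needs none of these steps.

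Further versions of that work appeared in~\cite{isit,jsait}. We have not been able to consult them, and our comparisons and corrections refer only to the arXiv text~\cite{okvy}.

\subsection{Main Contributions}

Let $\cR$ be the set of eavesdroppers, and let $\cX_\cS$ be the joint alphabet of the network's messages. Consider the index-coding instance built from a network, with uniform source and link messages. Suppose it has a code, of length equal to the total number of bits on the links, with error $\epsilon$ and leakage $\eta$. Let $\delta$ be the total variation distance of its broadcast from uniform. We show that $\delta\le\epsilon$, and that the network has a code with
\[
 \text{error}\le\tau=|\cR|\eta+\epsilon+\delta,\quad
 \text{leakage}\le\tau(2+\log|\cX_\cS|).
\]
This is one case of a trade-off given in Theorem~\ref{thm:2}. Our results compare with~\cite{okvy} as follows.
\begin{enumerate}
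\item Its Theorem~1, Part~1 of its Theorem~2, and its corollary for linear codes are proved as stated.
\item Its Part~2a asserts that leakage $\eta$ is preserved when $\epsilon=0$. This is false. We prove the bound $|\cR|\eta$, which is the stated one if $\eta=0$ or $|\cR|=1$. The bound is attained by an example with four eavesdroppers.
\item Its Part~2b, for $0<\epsilon\le1/2$, uses a parameter $\zeta$ that equals $\epsilon(1+2\delta)$, although the derivation there gives $\epsilon+2\delta$. The stated version is false. We prove it with $\zeta=\epsilon+2\delta$, and indeed with $\zeta=\epsilon+\delta$. We also prove it with the stated $\zeta$ and one more bit of leakage.
\end{enumerate}
The counterexamples are in the appendix, and the proofs of the theorems do not depend on them.

\subsection{Approaches}

The instance mappings and code translations are those of~\cite{esg,eel,ovky,okvy}. In particular, a network code is obtained by fixing the broadcast to a value $\sigma$ in all the index decoders~\cite{eel}. From~\cite{okvy} we also take the induction along the graph, and the idea of adding error and leakage before choosing $\sigma$. Our analysis has three ingredients.
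\begin{enumerate}
\item[I.1] After rescaling, the correctly decoded part of the index code's distribution lies pointwise below the distribution produced by the network code.
\item[I.2] We give the index-coding eavesdropper the posterior of the network eavesdropper, mixed equally with a uniform guess. The mixing limits its loss on incorrectly decoded realisations to one bit. Gibbs' inequality then compares the two leakages directly.
\item[I.3] All the resulting terms are averaged over a uniform $\sigma$.
\end{enumerate}
The tools behind these are familiar. Comparing two joint distributions and then fixing a public variable is the pattern of~\cite{yag}. Bounding mutual information below by a trial posterior is the variational bound of~\cite{ba}. Averaging two densities to keep a log-likelihood ratio bounded below is a device from maximum-likelihood theory~\cite{bm,vdg}. No result from these papers is needed.

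\section{Problem Definition and Notation}

Alphabets are finite and logarithms are to base two. We write $X_\cA=(X_s:s\in\cA)$ and $u^+=\max\{u,0\}$. The models are those of~\cite{okvy}, which follow~\cite{cg,dsc}.

\subsection{Secure network coding}

An instance $\mathbb N$ has an acyclic directed graph $(\mathcal V,\cE)$, possibly with parallel links. Over $n$ uses, a link $e$ of capacity $c_e$ carries one of $2^{\lfloor c_en\rfloor}$ symbols, which we regard as a cyclic group. There are independent messages $X_s$, $s\in\cS$. Each originates at one vertex and is requested by a set of destinations. Eavesdropper $r\in\cR$ taps the links $\cB_r\subseteq\cE$ and targets the messages $\cA_r\subseteq\cS$.

A code gives each vertex $v$ an independent key $Z_v$, which is constant if $v$ has no outgoing link. The \emph{inputs} of $v$ are its own messages, its key, and its incoming symbols. Its outgoing symbols and its estimates are functions of its inputs.\footnote{Thus a destination may read its own key. This is the augmented instance of~\cite{okvy}, which that paper identifies with the original instance and for which it constructs its decoders.}

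Let $X=(X_\cS,Z_{\mathcal V})$, with alphabet $\cX_{\cS'}$, and let $g_e(X)$ be the symbol on link $e$. The \emph{error} of the code is the probability that some destination decodes wrongly. Its \emph{leakage} is $\max_r I(X_{\cA_r};g_{\cB_r}(X))$.

\subsection{Secure index coding}

An instance $\mathbb I$ has a sender holding independent messages, and receivers that each know some of them and request others. A code of length $\hat n\ge1$ broadcasts one of $2^{\hat n}$ values, denoted $\Xb$. This is a function of the messages and possibly of a private key of the sender. Each receiver applies a function to $\Xb$ and the messages it knows. The \emph{error} is the probability that some receiver decodes wrongly.

Eavesdropper $r$ sees $\Xb$ and the messages indexed by $\cB_r$, and targets those indexed by a disjoint set $\cA_r$. The \emph{leakage} is the largest mutual information between an eavesdropper's target and its view.

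For given message distributions and code length, an instance of either problem is \emph{$(\epsilon,\eta)$-feasible} if it has a code with error at most $\epsilon$ and leakage at most $\eta$.

\section{Mapping from Secure Index Coding to Secure Network Coding}

\subsection{Index-to-network coding mapping}

Given $\mathbb I$, create a vertex $s_i$ holding each message $X_i$, a vertex $t_j$ with the requests of each receiver $j$, and two relays $1$ and $2$. Join $s_i$ to relay $1$, and to $t_j$ whenever receiver $j$ knows $X_i$, by links large enough to carry $X_i$. Add the unit-capacity links $1\to2$ and $2\to t_j$ for all $j$. Eavesdropper $r$ keeps its target. It taps $1\to2$ and all links leaving the vertices $s_i$, $i\in\cB_r$. Call this instance $\mathbb N$.

\subsection{Equivalence results}

\begin{theorem}\label{thm:1}
For any message distributions, $\mathbb I$ is $(\epsilon,\eta)$-feasible with length $n$ if and only if $\mathbb N$ is $(\epsilon,\eta)$-feasible over $n$ uses by a code that is deterministic at the vertices $s_i$.
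\end{theorem}

\section{Proof of Theorem~\ref{thm:1} -- the forward direction}

Each $s_i$ sends $X_i$ on all its links, relay $1$ runs the index encoder, and relay $2$ forwards the result. Every destination and every eavesdropper has the same view as in $\mathbb I$. With the same decoders, the error and leakage are unchanged.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:1} -- the backward direction}

No tapped symbol depends on $Z_2$, so we may fix $Z_2$ to a value that does not increase the error. Let the sender generate $Z_1$ and broadcast the symbol $\Xb$ of link $1\to2$. Receiver $j$ can compute all inputs of $t_j$ and run its decoder, so the error is at most $\epsilon$.

Fix $r$. Let $V$ collect the symbols leaving the vertices $s_i$, $i\in\cB_r$, so that $V$ is a function of $X_{\cB_r}$. The pair $(X_{\cA_r},\Xb)$ is a function of $V$, the key $Z_1$, and the messages outside $\cB_r$. That key and those messages are jointly independent of $X_{\cB_r}$. Hence $X_{\cB_r}-V-(X_{\cA_r},\Xb)$ is a Markov chain, and
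\[
 I(X_{\cA_r};\Xb,X_{\cB_r})=I(X_{\cA_r};\Xb,V)\le\eta.\tag*{$\blacksquare$}
\]

\section{Mapping from Secure Network Coding to Secure Index Coding}

\subsection{Network-to-index coding mapping}

Given $\mathbb N$ and $n$, define $\mathbb I$ as follows.
\begin{itemize}
\item The messages are the components of $X=(X_\cS,Z_{\mathcal V})$ and of $Y=(Y_e:e\in\cE)$. Each $Y_e$ is uniform on the alphabet of link $e$, and all are independent.
\item For each link $e$, a receiver $\hat t_e$ requests $Y_e$. It knows the inputs of the tail of $e$, with $Y_d$ in place of the symbol on each incoming link $d$.
\item For each destination $u$, a receiver $\hat t_u$ has the requests of $u$. It knows the inputs of $u$, with the same substitution.
\item Eavesdropper $r$ knows $Y_{\cB_r}$ and targets $X_{\cA_r}$.
\end{itemize}
The code length is $\hat n=\sum_e\lfloor c_en\rfloor$. Thus $Y$ and $\Xb$ both have alphabets of size $N=2^{\hat n}$.

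\subsection{Equivalence results}

\begin{theorem}\label{thm:2}
Let $\mathbb I$ be obtained from $\mathbb N$ and $n$ as above.
\begin{enumerate}
\item If $\mathbb N$ is $(\epsilon,\eta)$-feasible, then so is $\mathbb I$, with the same distribution of $X$.
\item Let $X_\cS$ be uniform, and let the keys have any distributions. Suppose that $\mathbb I$ has a code, deterministic or randomised, with error at most $\epsilon$ and leakage at most $\eta$. Let $\delta$ be the total variation distance between the distribution of $\Xb$ and the uniform distribution on its $N$ values. Then $\delta\le\epsilon$, and:
\begin{enumerate}
\item if $\epsilon=0$, then $\mathbb N$ is $(0,|\cR|\eta)$-feasible;
\item for every $\lambda>0$, with $\tau=\epsilon+\lambda(|\cR|\eta+\delta)$, the instance $\mathbb N$ is
\[
 \bigl(\tau,\ \tau\max\{2/\lambda,\ 2+\log|\cX_\cS|\}\bigr)\text{-feasible}.
\]
\end{enumerate}
\end{enumerate}
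\end{theorem}

To compare this with~\cite{okvy}, let $0<\epsilon\le1/2$, and let $H_{\mathrm b}$ be the binary entropy function. Define
\begin{align*}
 \zeta&=\min\{\epsilon(1+2\delta),\ \epsilon(1+\epsilon N),\ 1\},\\
 \Gamma(\tau)&=\min\Bigl\{\tau\Bigl(\frac1{1-\epsilon}+\frac{\log \mathrm e+\hat n}{1-\tau}+\log|\cX_{\cS'}|\Bigr)\\
 &\qquad\qquad+\frac{|\cR|H_{\mathrm b}(\epsilon)}{1-\epsilon}-\log(1-\tau),\ \hat n\Bigr\},
\end{align*}
with $\Gamma(\tau)=\hat n$ for $\tau\ge1$. Part~2b of~\cite[Theorem~2]{okvy} asserts that $\mathbb N$ is $(\tau_0,\Gamma(\tau_0))$-feasible for $\tau_0=|\cR|\eta+\zeta$.\footnote{The statement there writes $2^n$ for the size of the broadcast alphabet in the definition of $\delta$. We read this as $2^{\hat n}$, as in its derivation.} Since $\delta\le\epsilon\le1/2$ and $N\ge2$, we always have $\zeta=\epsilon(1+2\delta)$.

\begin{corollary}\label{cor}
Assume the hypotheses of Part~2, with $0<\epsilon\le1/2$.
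\begin{enumerate}
\item[(i)] $\mathbb N$ is $(\tau,\Gamma(\tau))$-feasible for every $\tau\ge|\cR|\eta+\epsilon+\delta$.
\item[(ii)] $\mathbb N$ is $(\tau_0,\Gamma(\tau_0)+1)$-feasible. The added bit can be dropped if $\delta=0$, or if $\tau_0(\hat n+\log|\cX_{\cS'}|)\ge1$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
The links carry $\hat n$ bits in total, so no network code leaks more than $\hat n$. Also,
\begin{equation}\label{eq:Gamma}
 \Gamma(\tau)\ge\min\{\tau(2+\hat n+\log|\cX_{\cS'}|),\ \hat n\}.
\end{equation}
Taking $\lambda=1$ gives (i), and this gives (ii) when $\delta=0$. For $\delta>0$, take
\[
 \lambda=\frac{|\cR|\eta+2\epsilon\delta}{|\cR|\eta+\delta}\ge2\epsilon .
\]
Then $\tau=\tau_0$, and $2\tau_0/\lambda=2\epsilon/\lambda+2(|\cR|\eta+\delta)\le1+2\tau_0$. Comparison with~\eqref{eq:Gamma} gives (ii).
\end{IEEEproof}

A linear index code with $2^{\hat n}$ codewords and uniform messages has $\delta=0$. So Corollary~\ref{cor} contains the corollary of~\cite{okvy} for linear codes.

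\section{Proof of Theorem~\ref{thm:2} -- Part 1 (the forward direction)}\label{sec:forward}

\subsection{Code construction}
The sender broadcasts $\Xb=(Y_e+g_e(X):e\in\cE)$.

\subsection{Decoding criteria}
A receiver that knows $Y_d$ recovers $g_d(X)$ by subtraction. So $\hat t_e$ obtains all inputs of the tail of $e$, computes $g_e(X)$, and recovers $Y_e$. Likewise, $\hat t_u$ obtains all inputs of $u$ and runs its decoder. The error equals that of the network code.

\subsection{Security criteria}
Given $X$, the broadcast is uniform, so it is independent of $X$. Given the broadcast, $Y_{\cB_r}$ and $g_{\cB_r}(X)$ determine each other. Therefore
\begin{align*}
 I(X_{\cA_r};\Xb,Y_{\cB_r})&=I(X_{\cA_r};\Xb,g_{\cB_r}(X))\\
 &=I(X_{\cA_r};g_{\cB_r}(X))\le\eta.\tag*{$\blacksquare$}
\end{align*}

\section{Proof of Theorem~\ref{thm:2} -- Part 2 (the backward direction)}

\subsection{Code construction}

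For each of the $N$ broadcast values $\sigma$, define a network code $\mathsf C_\sigma$. Link $e$ is encoded by the decoder of $\hat t_e$, and destination $u$ uses the decoder of $\hat t_u$. In both cases the broadcast is set to $\sigma$, and the incoming symbols take the place of the $Y_d$. The keys are distributed as in $\mathbb I$. Let $\phi_\sigma(x)$ be the tuple of link symbols of $\mathsf C_\sigma$ when $X=x$.

We write $\avg{\cdot}$ for the uniform average over $\sigma$.

\subsection{Decoding criteria}

Call $(x,y)$ \emph{$\sigma$-good} if every receiver of $\mathbb I$ decodes correctly when the messages are $(x,y)$ and it is handed $\sigma$. Define three measures on the pairs $(x,y)$:
\begin{align*}
 Q_\sigma(x,y)&=\Pr\{X=x\}\,\mathbf 1\{y=\phi_\sigma(x)\},\\
 P_\sigma(x,y)&=N\Pr\{X=x,\,Y=y,\,\Xb=\sigma\},\\
 m_\sigma(x,y)&=P_\sigma(x,y)\,\mathbf 1\{(x,y)\text{ is $\sigma$-good}\}.
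\end{align*}
The first is the joint distribution of $X$ and the link symbols under $\mathsf C_\sigma$. The second has total mass $w_\sigma=N\Pr\{\Xb=\sigma\}$. Write the total mass of the third as $1-a_\sigma$.

\begin{lemma}\label{lem:dom}
We have $m_\sigma\le Q_\sigma$ pointwise, and the error of $\mathsf C_\sigma$ is at most $a_\sigma$.
\end{lemma}

\begin{IEEEproof}
Let $(x,y)$ be $\sigma$-good, and run $\mathsf C_\sigma$ on $x$. If each link $d$ entering the tail of $e$ carries $y_d$, then $e$ carries the output of $\hat t_e$, which is $y_e$. Induction in topological order gives $\phi_\sigma(x)=y$. Every destination then decodes correctly, because its receiver in $\mathbb I$ does. Moreover,
\[
 m_\sigma(x,y)\le N\Pr\{X=x,Y=y\}=\Pr\{X=x\}=Q_\sigma(x,y).
\]
Summing over the good pairs shows that $\mathsf C_\sigma$ succeeds with probability at least $1-a_\sigma$.
\end{IEEEproof}

In particular, $a_\sigma\ge0$. By definition, $\avg{1-a_\sigma}$ is the success probability of the index code. Also $\avg{w_\sigma}=1$ and $w_\sigma\ge1-a_\sigma$. Hence
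\begin{equation}\label{eq:avg1}
 \delta=\avg{(w_\sigma-1)^+}=\avg{(1-w_\sigma)^+}\le\avg{a_\sigma}\le\epsilon .
\end{equation}

\subsection{Security criteria}

Let $M_r$ be the alphabet size of $X_{\cA_r}$, and let $L_{r,\sigma}$ be the leakage of $\mathsf C_\sigma$ to eavesdropper $r$. Put
\[
 J_{r,\sigma}=w_\sigma\bigl[\log M_r-H(X_{\cA_r}\mid Y_{\cB_r},\Xb=\sigma)\bigr]\ge0,
\]
with $J_{r,\sigma}=0$ if $w_\sigma=0$. As $X_{\cA_r}$ is uniform,
\begin{equation}\label{eq:avg2}
 \avg{J_{r,\sigma}}=I(X_{\cA_r};\Xb,Y_{\cB_r})\le\eta .
\end{equation}

\begin{lemma}\label{lem:leak}
For all $r$ and $\sigma$,
\[
 L_{r,\sigma}\le2J_{r,\sigma}+2(w_\sigma-1)+a_\sigma(2+\log M_r).
\]
\end{lemma}

\begin{IEEEproof}
We drop the subscripts $r$ and $\sigma$. Sums run over the pairs $(x,y)$ of non-zero weight. Let $f(x,y)=M\,Q(x_\cA\mid y_\cB)$, taking $f=1$ where the conditional probability is undefined. The measure $Q-m$ is non-negative with mass $a$, and $f\le M$. So
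\begin{equation}\label{eq:upper}
 L=\sum Q\log f\le\sum m\log f+a\log M .
\end{equation}
Next, $(1+f)/(2M)$ is a conditional distribution of $x_\cA$ given $y_\cB$. Gibbs' inequality (entropy is at most cross-entropy), applied under $P/w$, gives
\begin{equation}\label{eq:lower}
 J\ge\sum P\log\frac{1+f}2\ge\frac12\sum m\log f-(w-1+a).
\end{equation}
The first step is trivial if $w=0$. The second uses $(1+f)/2\ge\sqrt f$ on $m$, and $(1+f)/2\ge1/2$ on $P-m$, which is non-negative with mass $w-1+a$. Substituting~\eqref{eq:lower} into~\eqref{eq:upper} proves the lemma.
\end{IEEEproof}

\subsection{Proof of Part 2a: $\epsilon=0$}

By~\eqref{eq:avg1}, $a_\sigma=0$ and $w_\sigma=1$ for every $\sigma$. The three measures then have equal mass, so $P_\sigma=m_\sigma=Q_\sigma$. Thus every $\mathsf C_\sigma$ has zero error, and $L_{r,\sigma}=J_{r,\sigma}$. By~\eqref{eq:avg2}, some $\sigma$ has $\sum_rJ_{r,\sigma}\le|\cR|\eta$.\hfill$\blacksquare$

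\subsection{Proof of Part 2b}

Let $b_\sigma=(w_\sigma-1)^++\sum_rJ_{r,\sigma}$. By~\eqref{eq:avg1} and~\eqref{eq:avg2}, $\avg{a_\sigma+\lambda b_\sigma}\le\tau$. Choose $\sigma$ with $a_\sigma+\lambda b_\sigma\le\tau$. By Lemma~\ref{lem:dom}, the error of $\mathsf C_\sigma$ is at most $\tau$. By Lemma~\ref{lem:leak}, for every $r$,
\begin{align*}
 L_{r,\sigma}&\le2b_\sigma+a_\sigma(2+\log|\cX_\cS|)\\
 &\le\tau\max\{2/\lambda,\ 2+\log|\cX_\cS|\}.\tag*{$\blacksquare$}
\end{align*}

\appendices
\section{Why the Corrections Are Needed}

Both examples have $n=1$ and uniform messages, and their destinations have no outgoing links. Both use the fact that an index code can select among network codes by a public random seed.

To provide the seed, add an untapped $\ell$-bit link $e_0$ between two new vertices. Its head requests a uniform $\ell$-bit message $X_0$ from its tail. In $\mathbb I$, the sum $T=Y_{e_0}+X_0$ is uniform and independent of all other messages. The sender broadcasts $T$, which satisfies the two new receivers. It also broadcasts $Y_e+G_e$ for each $e\ne e_0$, where $G_e$ is the symbol on $e$ in a network code selected by $T$. The other receivers read $T$ and decode as in Section~\ref{sec:forward}.

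The padded symbols are jointly uniform and independent of $(T,G,X)$. So, as in that section, eavesdropper $r$ learns $I(X_{\cA_r};T,G_{\cB_r})$. Also, $\delta$ is the distance of $T$ from uniform. These two facts remain true if $T$ and $G$ are replaced by any functions of $(X,Y_{e_0})$.

\subsection{Zero error}

\begin{proposition}
There is an instance $\mathbb N$ with four eavesdroppers for which $\mathbb I$ is $(0,1/4)$-feasible, while every zero-error network code leaks one bit.
\end{proposition}

\begin{IEEEproof}
A source sends two bits $X_1,X_2$ to a destination over two parallel one-bit links. For $i,j\in\{1,2\}$, eavesdropper $(i,j)$ targets $X_i$ and taps link $j$. Add a seed link with $\ell=2$.

Let the seed select a pair $(i,j)$. In the selected code, link $j$ carries $X_i$ and the other link carries $X_1\oplus X_2$. Each eavesdropper learns one bit under one of the four codes, and nothing under the others. So the index code has zero error and leakage $1/4$.

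In any zero-error network code, the decoder maps its four inputs onto the four message pairs. The two link symbols are therefore a bijective function of $(X_1,X_2)$. Each is a balanced function of two bits, and so equals $X_1$, $X_2$, or $X_1\oplus X_2$, up to complement. They cannot both be of the last kind, so some eavesdropper learns its target.
\end{IEEEproof}

This contradicts Part~2a of~\cite[Theorem~2]{okvy}. The proof there finds a suitable $\sigma$ for each eavesdropper, but one $\sigma$ must serve them all.

\subsection{Positive error}

\begin{proposition}
There is an instance $\mathbb N$ with one eavesdropper, and a deterministic code for $\mathbb I$ with uniform messages, $\eta=0$, and $0<\epsilon\le1/2$, such that $\mathbb N$ is not $(\zeta,\Gamma(\zeta))$-feasible.
\end{proposition}

\begin{IEEEproof}
Let $k\ge5$, $M=2^k+1$, and $\alpha=2^{-k}$. A source $s$ holds $A\in\mathbb Z_4$, $K\in\{0,\dots,7\}$, and $W\in\{0,\dots,2^k\}$. Destination $t_1$ requests $(A,K)$, and $t_2$ requests $(A,W)$. The links $s\to v$, $v\to t_1$, and $v\to t_2$ carry two bits each. The link $s\to t_1$ carries three bits, and $s\to t_2$ carries $k+2$ bits. The eavesdropper taps $s\to v$ and targets $A$. Add a seed link with $\ell=k$.

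\emph{The index code.} Put $U=K\bmod3$ if $T=0$, and $U=K\bmod4$ otherwise. The three two-bit links carry $A+U\in\mathbb Z_4$, and $s\to t_1$ carries $K$. If $T=0$, then $s\to t_2$ carries $(U,W)$, which fits because $3M\le2^{k+2}$. Otherwise it carries $(U,W\bmod2^k)$. Decoding fails only on the event $F=\{T\ne0,\,W=2^k\}$, whose probability is
\[
 \epsilon=(1-\alpha)/M\ge\alpha/2 .
\]

We now alter the broadcast on $F$ only. There, with conditional probability $\alpha/(2\epsilon)$, the sender announces the seed $0$ instead of $T$. In that case it resets $U$ to $2$ or $3$, with probabilities $1/4$ and $3/4$, and takes $A+U$ as the symbol of $s\to v$. These choices can be read from a key $Z_s$ that is uniform on $8(2^k-1)$ values. This key is a message of $\mathbb I$, so the encoder is deterministic. The error is still at most $\epsilon$.

Let $T'$ be the announced seed. For $u=0,1,2,3$, the probabilities $\Pr\{T'=0,U=u\}$ are
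\[
 \tfrac\alpha8(3,3,2,0)+\tfrac\alpha8(0,0,1,3)=\tfrac\alpha8(3,3,3,3).
\]
Given any other value of $T'$, the pad $U=K\bmod4$ is also uniform. Since $(T',U)$ is independent of $A$, the leakage $I(A;T',A+U)$ is zero. Furthermore, $\delta=\alpha/2$, and so
\[
 \zeta=\epsilon(1+\alpha)=(1-\alpha^2)/M<1/M .
\]
Both $\hat n$ and $\log|\cX_{\cS'}|$ are $O(k)$. Hence $\Gamma(\zeta)=O(k2^{-k})$.

\emph{The network codes.} Take any network code with error below $1/M$, and let $V$ be the symbol on $v\to t_1$. The decoder of $t_1$ has $32$ inputs. As $1/M<1/32$, it must output all $32$ pairs $(A,K)$, so it is a bijection. Hence there is a function $\psi$, onto $\mathbb Z_4$, such that $V=\psi(A,K)$ whenever $t_1$ is correct.

We claim that $\psi(A,K)$ is not independent of $A$. Suppose it is, and fix all keys to values for which the error remains below $1/M$. Every pair $(A,K)$ is still sometimes decoded correctly, so $V$ takes all four values. The map at $v$ from its incoming symbol to $V$ is then a bijection, and the symbol on $v\to t_2$ is a function of $V$. Consequently, for each value of $\psi(A,K)$, at most $2^{k+2}$ pairs $(A,W)$ are compatible with correct decoding. Given that value, all $4M$ pairs are equally likely. The error is therefore at least $1-2^k/M=1/M$, a contradiction.

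The possible functions $\psi$ form a finite set that does not depend on $k$. So $I(A;\psi(A,K))\ge c$ for an absolute constant $c>0$. In the original code, with its keys not fixed, $\Pr\{V\ne\psi(A,K)\}<1/M$. Mutual information on fixed alphabets is uniformly continuous, so $I(A;V)\ge c/2$ for all large $k$. By data processing, the symbol on $s\to v$ leaks at least as much. For large $k$, this exceeds $\Gamma(\zeta)$.
\end{IEEEproof}

\end{document}
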